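\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}
\title{When Does the Age of Information Have the Law of the Inter-Departure Time? Converse Theorems for Renewal Sensors Sharing a Preemptive Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bufferless preemptive queue with Poisson sensors, the age of information (AoI) of each stream has the same distribution as its inter-departure time. A monitor can therefore measure violation probabilities without timestamps. This paper asks whether that identity forces the sensors to be Poisson.
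Suppose first that one sensor is an arbitrary renewal process and that the others, if any, are Poisson with total rate $\beta$. For the stream of the renewal sensor, we give a necessary and sufficient condition, valid for every law of positive service times, for the identity to force Poisson arrivals. If the service time has a density $f_S$ and $e^{-\beta s}f_S(s)$ is unimodal, the condition is that zero be the only mode. The answer is yes for exponential service and no for deterministic or multi-phase Erlang service. For uniform service on $(0,b)$, it is yes exactly when $\beta>0$. No exceptional sensor has an average AoI below the infimum over Poisson sensors.
For the stream of a Poisson sensor there are no exceptions, provided that service times can be arbitrarily short: the identity on one such stream forces the competing renewal sensor to be Poisson.
Finally, we allow several renewal sensors. If each is new better or new worse than used in expectation, and the service density is bounded, positive and nonincreasing, then the identity on all streams forces all sensors to be Poisson.
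\end{abstract}

\section{Introduction}
A status update system carries measurements from sensors to a remote monitor. Its timeliness is commonly described by the age of information (AoI), the time since the newest delivered update was generated \cite{kaul}. When an application cannot tolerate data older than some threshold, the relevant quantity is the violation probability, the fraction of time that the AoI spends above the threshold. Measuring it directly requires timestamps and synchronized clocks.

The bufferless preemptive queue, in which each new update replaces the one in service, is a basic model of a shared transmitter. For several Poisson sensors, its average AoI was found by Yates and Kaul \cite{yates} under exponential service and by Najm and Telatar \cite{najm} under general service. Jiang and Miyoshi \cite{jiang} obtained the marginal and joint Laplace transforms (LTs) of the ages. Zhang \emph{et al.} \cite{zhang} derived the violation probabilities in the time domain and used them to allocate arrival rates. Probabilistic preemption is treated in \cite{moltafet}.

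Non-Poisson sampling has also been analyzed. For one renewal sensor and a preemptive server, Inoue \emph{et al.} \cite{inoue} and Kesidis \emph{et al.} \cite{kesidis} determined the AoI distribution, and Soysal and Ulukus \cite{soysal} gave expressions and bounds for its mean. Inoue and Mandjes \cite{mandjes} studied a renewal stream that shares a buffered queue with Poisson background traffic.

\subsection{Motivations and Novelty}
Remark 1 of \cite{zhang} points out that, with Poisson sensors and any service law, the AoI of a stream is distributed as the time between two consecutive deliveries of that stream. The same equality can be read from equations (15) and (23) of the preprint of \cite{jiang}. It lets the monitor estimate a violation probability with its own clock alone, by counting the inter-departure times that exceed the threshold.

The property is described in \cite{zhang} as ``unique and useful''. We ask how unique it is: \emph{if the AoI has the law of the inter-departure time, must the sensors be Poisson?} The works above compute the AoI from a given input, and we know of no earlier converse of this kind. The question is in the spirit of the anti-PASTA theorems \cite{green}, which deduce Poisson arrivals from an equality between event averages and time averages. It also has a practical side, since the monitor's estimate can be wrong by an arbitrarily large factor when the identity fails (Section \ref{sec:ex}).

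The closest mathematical work is the theorem of Lau and Rao \cite{laurao} on the integrated Cauchy functional equation, which underlies many characterizations of the exponential law \cite{rss}. It concerns convolution with a positive measure, and there are two obstacles to using it here. On the stream of a renewal sensor, the identity becomes a convolution equation with a \emph{signed} kernel, and this equation can have non-exponential solutions. We determine exactly when it does, using Krein's theorem on entire functions. On the stream of a Poisson sensor, the identity is not a convolution equation. We reduce it to the Lau--Rao equation by a maximum principle.

\subsection{Contributions and Organization}
The results are as follows. In the first two items, sensor 1 is a renewal process and all other sensors are Poisson.
\begin{itemize}
\item For every service law and every rate of competing traffic, we decide whether the identity on stream 1 forces sensor 1 to be Poisson (Theorem \ref{thm:own}). For unimodal discounted service densities, the criterion depends only on the position of the mode (Corollary \ref{cor:mode}). We list all sensors with the identity when the service LT is rational. For every service law, none of these sensors improves on the best average AoI that Poisson sampling can approach (Proposition \ref{prop:list}).
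\item If service times can be arbitrarily short, the identity on any one Poisson stream forces sensor 1 to be Poisson. This fails for lattice service times. For deterministic service, the identity on stream 1 and one Poisson stream together suffices, although neither suffices alone (Theorem \ref{thm:other}).
\item Let there be several renewal sensors, each new better or new worse than used in expectation, and let the service density be bounded, positive and nonincreasing. Then the identity holds on all streams if and only if all sensors are Poisson (Theorem \ref{thm:all}).
\end{itemize}

Section \ref{sec:model} sets up the model. Sections \ref{sec:own}, \ref{sec:other} and \ref{sec:all} treat the three items in order. Section \ref{sec:ex} works out examples, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}
There are $N\ge1$ independent sensors and one server without a buffer. Sensor $i$ generates updates as a stationary renewal process on the real line. Its inter-arrival time $X_i$ is strictly positive, with finite mean $1/\lambda_i$. We write
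\begin{align}
\bar F_i(t)=\PP\{X_i>t\},\qquad H_i(t)=\lambda_i\int_t^\infty \bar F_i(x)\,\dd x ,\qquad t\ge0 .
\end{align}
Thus $H_i(t)$ is the probability that sensor $i$ is silent during a fixed interval of length $t$.

Service times are independent copies of a variable $S$ with an arbitrary law $G$ on $(0,\infty)$, and are independent of the arrivals. The LT of $S$ is $L_S$, and its density, when there is one, is $f_S$. Every arrival enters service at once and discards the update in service. More precisely, an update generated at $t$ with service time $S$ is delivered at $t+S$ if and only if no update arrives in $(t,t+S]$. The delivery rate of stream $i$ is therefore
\begin{align}\label{eq:nu}
\nu_i=\lambda_i\int \bar F_i(s)\prod_{j\ne i}H_j(s)\,G(\dd s),
\end{align}
which we assume to be positive.

The AoI $\Delta_i(t)$ is $t$ minus the generation time of the newest update of sensor $i$ delivered by time $t$. Let $\PP$ be the stationary probability. Let $\PP^i$ be the Palm probability under which an update of sensor $i$ is delivered at time $0$, and let $Y_i$ be the time until the next such delivery. Put
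\begin{align}
P_i^{\mathrm A}(w)=\PP\{\Delta_i(0)>w\},\qquad P_i^{\mathrm Y}(w)=\PP^i\{Y_i>w\}.
\end{align}
The first quantity is the violation probability. The second is what a monitor measures from delivery instants.

\begin{defn}\emph{(Age--Departure Identity)}
We say that \emph{the identity holds on stream $i$} if $P_i^{\mathrm A}(w)=P_i^{\mathrm Y}(w)$ for all $w>0$.
\end{defn}

Let $R_j$ be the first arrival time of sensor $j$ in $(0,\infty)$. Let $\tau_i$ be the first time at which an update of sensor $i$ \emph{generated after time $0$} is delivered. The next lemma expresses both sides of the identity through $\tau_i$. Its first formula is a known representation of the AoI; see, e.g., \cite{parallel}.

\begin{lem}\label{lem:window}
For $w>0$,
\begin{align}\label{eq:window}
P_i^{\mathrm A}(w)=\PP\{\tau_i>w\},\qquad P_i^{\mathrm Y}(w)=\PP^i\{\tau_i>w\}.
\end{align}
Under $\PP$, the $R_j$ are independent with survival functions $H_j$. Under $\PP^i$,
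\begin{align}\label{eq:palm}
\PP^i\{R_j>t_j\text{ for all }j\}=\frac{\lambda_i}{\nu_i}\int \bar F_i(t_i+s)\prod_{j\ne i}H_j(t_j+s)\,G(\dd s).
\end{align}
Under both probabilities, the inter-arrival times following the $R_j$ and the service times of updates generated after $0$ have their original laws. They are independent of one another and of $(R_1,\dots,R_N)$.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

If all sensors are Poisson, the right side of (\ref{eq:palm}) is $\prod_j e^{-\lambda_jt_j}$. Then $\tau_i$ has the same law under $\PP$ and $\PP^i$, which recovers \cite[Remark 1]{zhang}.

In Sections \ref{sec:own} and \ref{sec:other}, sensors $2,\dots,N$ are Poisson with total rate $\beta$, where $\beta=0$ if $N=1$. There we abbreviate $X_1,\bar F_1,H_1$ to $X,\bar F,H$, and we define
\begin{align}
G_\beta(\dd s)=e^{-\beta s}G(\dd s),\qquad h(z)=zL_S(z+\beta)=z\int e^{-zs}G_\beta(\dd s),\qquad \RE z\ge0 .
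\end{align}
If sensor 1 is Poisson with rate $\theta$, its delivery rate is $h(\theta)$ and its average AoI is $1/h(\theta)$ \cite{najm}.

\section{The Identity on the Stream of the Renewal Sensor}\label{sec:own}
This section first turns the identity on stream 1 into an equation for $\bar F$. It then determines when that equation has non-exponential solutions.

\begin{defn}\emph{(Rigidity)}
The pair $(G,\beta)$ is \emph{rigid} if every renewal sensor 1, of any rate, for which the identity holds on stream 1 is Poisson.
\end{defn}

\subsection{General Service Time}
\begin{lem}\label{lem:eq}
The identity holds on stream 1 if and only if, for some $c>0$,
\begin{align}\label{eq:E}
\int \bar F(t+s)\,G_\beta(\dd s)=c\int_t^\infty \bar F(x)\,\dd x\qquad\text{for all }t\ge0 .
\end{align}
In that case $c=\nu_1$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:window}, under both $\PP$ and $\PP^1$ the arrivals of the other sensors after time $0$ are Poisson and independent of $R_1$. Hence $\tau_1=R_1+C$, where $C$ is independent of $R_1$ and has the same law under both probabilities. (For $N=1$, this is the decomposition of the AoI in \cite{kesidis}.) Successive updates of sensor 1 are delivered independently with probability $\nu_1/\lambda_1>0$. So $C$ is finite and its LT is positive on $[0,\infty)$.

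Cancelling this LT, we see that the identity holds if and only if $R_1$ has the same law under $\PP$ and $\PP^1$. The two survival functions are $H(t)$ and
\begin{align}\label{eq:R1}
\PP^1\{R_1>t\}=\frac{\lambda_1}{\nu_1}\int\bar F(t+s)\,G_\beta(\dd s).
\end{align}
Their equality is (\ref{eq:E}) with $c=\nu_1$. Conversely, setting $t=0$ in (\ref{eq:E}) shows that $c=\nu_1$.
\end{proof}

Equation (\ref{eq:E}) is linear in $\bar F$. Substituting $e^{-zt}$ with $\RE z>0$, we find that its left side minus its right side is $(h(z)-c)e^{-zt}/z$. Differentiation in $z$ shows that (\ref{eq:E}) is satisfied by
\begin{align}\label{eq:modes}
t^ke^{-zt},\qquad\text{where $z$ is a zero of $h-c$ of multiplicity greater than $k$ and }\RE z>0 .
\end{align}
We call these functions the \emph{elementary solutions}. The main step is the following converse.

\begin{lem}\label{lem:structure}
Let $\bar F$ satisfy (\ref{eq:E}), and let $\theta=\sup\{x:\int_0^\infty e^{xt}\bar F(t)\,\dd t<\infty\}$.
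\begin{enumerate}
\item[(i)] We have $c\le\theta\le\infty$. If $\theta<\infty$, then $h(\theta)=c$.
\item[(ii)] Suppose that $h-c$ has finitely many zeros with $\RE z\ge\theta$ (there are none if $\theta=\infty$). Then either $\bar F$ is a linear combination of the elementary solutions belonging to these zeros, or $G_\beta(\dd s)=c\,\dd s$ on some interval $(0,b)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{thm}\label{thm:own}
Let $G$ be any law on $(0,\infty)$ and let $\beta\ge0$. The pair $(G,\beta)$ is rigid if and only if both of the following hold.
\begin{enumerate}
\item[(a)] For every $\theta>0$, the function $h-h(\theta)$ has exactly one zero, counted with multiplicity, in the half-plane $\RE z\ge\theta$.
\item[(b)] There are no $b,c>0$ such that $G_\beta(\dd s)=c\,\dd s$ on $(0,b)$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (a) and (b), and let $\bar F$ satisfy (\ref{eq:E}). Take $\theta$ as in Lemma \ref{lem:structure}. If $\theta=\infty$, part (ii) of that lemma gives $\bar F\equiv0$, which is impossible. So $\theta<\infty$ and $c=h(\theta)$. By (a), the only elementary solution with $\RE z\ge\theta$ is $e^{-\theta t}$. Part (ii) and $\bar F(0)=1$ now give $\bar F(t)=e^{-\theta t}$.

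Suppose that (a) fails at some $\theta$, and put $c=h(\theta)$. If $h(z)=c$ for some $z\ne\theta$ with $\RE z\ge\theta$, take
\begin{align}
\bar F(t)=(1-\varepsilon)e^{-\theta t}+\varepsilon\RE e^{-zt},\qquad 0<\varepsilon<\frac{\theta}{\theta+|z|}.
\end{align}
This is a survival function because $-\bar F'(t)\ge((1-\varepsilon)\theta-\varepsilon|z|)e^{-\theta t}>0$. If instead $h'(\theta)=0$, take $\bar F(t)=(1+\varepsilon t)e^{-\theta t}$ with $0<\varepsilon\le\theta$. In both cases $\bar F$ is a non-exponential combination of elementary solutions, so the identity holds by Lemma \ref{lem:eq}.

Suppose that (b) fails, and take any law with $0<X\le b$. Then $\bar F(t+s)=0$ for $s\ge b$. The left side of (\ref{eq:E}) equals $c\int_0^b\bar F(t+s)\,\dd s$, which is the right side.
\end{proof}

Lemma \ref{lem:structure} also describes the exceptional sensors.

\begin{prop}\label{prop:list}
\begin{enumerate}
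\item[(i)] If the identity holds on stream 1, then $\E[\Delta_1(0)]=1/h(\theta)$ for some $\theta\in(0,\infty]$, where $h(\infty)$ denotes a limit along the real axis. In particular, the average AoI is at least its infimum over Poisson sensors of all rates.
\item[(ii)] If $L_S$ is rational, the identity holds on stream 1 if and only if, for some $c>0$, $\bar F$ is a linear combination of the finitely many functions (\ref{eq:modes}).
\end{enumerate}
\end{prop}
\begin{proof}
The mean inter-departure time is $1/\nu_1=1/c$. If $\theta<\infty$ in Lemma \ref{lem:structure}, then $c=h(\theta)$. If $\theta=\infty$, then $G_\beta(\dd s)=c\,\dd s$ near $0$, so $h(x)\to c$ as $x\to\infty$. This proves (i).

If $L_S$ is rational, $h-c$ has finitely many zeros. Moreover, $G_\beta$ has a real-analytic integrable density, which cannot equal $c>0$ on an interval. Lemmas \ref{lem:eq} and \ref{lem:structure} give (ii).
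\end{proof}

\subsection{Unimodal Service Time}
For many service laws, the complex zeros in Theorem \ref{thm:own} need not be located. Call $s_0\ge0$ a \emph{mode} of a density $g$ if some version of $g$ is nondecreasing on $(0,s_0)$ and nonincreasing on $(s_0,\infty)$. Call $g$ \emph{unimodal} if it has a mode.

\begin{cor}\label{cor:mode}
Suppose that $S$ has a density and that $g(s)=e^{-\beta s}f_S(s)$ is unimodal. Then $(G,\beta)$ is rigid if and only if $0$ is the only mode of $g$.
\end{cor}
\begin{proof}
See Appendix C.
\end{proof}

\begin{rem}
For every $\beta$, gamma and Weibull service laws are rigid exactly when their shape parameter is at most $1$. The exponential law is thus the boundary case in both families. The uniform law on $(0,b)$ is rigid exactly when $\beta>0$. Deterministic service of length $d$ is never rigid, because $h'(1/d)=0$.
\end{rem}

\begin{rem}
Competing traffic can create rigidity at a sharp threshold. Let $f_S$ be log-concave with $f_S(0+)>0$, and let $\beta_{\mathrm c}=(\log f_S)'(0+)$. By Corollary \ref{cor:mode}, $(G,\beta)$ is rigid for $\beta>\beta_{\mathrm c}$ and is not rigid for $\beta<\beta_{\mathrm c}$. For a normal law with mean $s_0>0$ and variance $\sigma^2$, conditioned to be positive, $\beta_{\mathrm c}=s_0/\sigma^2$.
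\end{rem}

\begin{rem}\label{rem:sign}
When $g$ is nonincreasing, the direction of the monitor's error is often determined. Write $g(s)=\eta((s,\infty))$ for a measure $\eta$. Then (\ref{eq:R1}) becomes
\begin{align*}
\PP^1\{R_1>t\}=\frac{\int[H(t)-H(t+u)]\,\eta(\dd u)}{\int[1-H(u)]\,\eta(\dd u)} .
\end{align*}
If $H$ is log-concave, as for periodic sampling, then $H(t+u)\le H(t)H(u)$. The ratio is then at least $H(t)$, and $\tau_1=R_1+C$ gives $P_1^{\mathrm Y}\ge P_1^{\mathrm A}$. If $H$ is log-convex, as for hyperexponential sampling, the inequalities reverse and the monitor underestimates the violation probability.
\end{rem}

\section{The Identity on the Stream of a Poisson Sensor}\label{sec:other}
Now let $N\ge2$ and fix a Poisson sensor $i\ge2$. Sensor 1 affects stream $i$ only through preemptions. We show that, for most common service laws, this indirect effect reveals every departure from Poisson sampling, including those that stream 1 does not reveal.

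Let $v(t)$ be the violation probability of stream $i$ at threshold $t$ in the system \emph{with sensor 1 removed}. By \cite[Theorem 2]{zhang},
\begin{align}\label{eq:vhat}
\int_0^\infty e^{-zt}v(t)\,\dd t=\frac{1}{z+\lambda_iL_S(z+\beta)},\qquad z>0 .
\end{align}
We need the fact that this distribution has a nondecreasing hazard rate, whatever the service law.

\begin{lem}\label{lem:ifr}
We have $v(t)=\exp(-\int_0^tr(x)\,\dd x)$, where $r$ is nondecreasing and right-continuous, $0\le r\le\lambda_i$, and
\begin{align}\label{eq:r}
r(t)v(t)=\lambda_i\int_{(0,t]}v(t-s)\,G_\beta(\dd s),\qquad t\ge0 .
\end{align}
\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

By (\ref{eq:vhat}), $e^{\beta t}v(t)$ is a scale function of a compound Poisson process with drift. Lemma \ref{lem:ifr} is therefore an instance of the known log-concavity of scale functions; see \cite[Ch.~8]{kyprianou} for their theory. Our short proof uses an iteration familiar from delay differential equations \cite{gyori}.

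\begin{thm}\label{thm:other}
Let sensor 1 be a renewal process, let sensors $2,\dots,N$ be Poisson, and fix $i\ge2$.
\begin{enumerate}
\item[(i)] Suppose that $\PP\{S<\varepsilon\}>0$ for every $\varepsilon>0$. Then the identity holds on stream $i$ if and only if sensor 1 is Poisson.
\item[(ii)] Suppose that $S$ takes values in $\{d,2d,\dots\}$ for some $d>0$. Then the identity holds on stream $i$ whenever $\bar F(t)=p^{\lfloor t/d\rfloor}$ with $0<p<1$. Hence the assumption in (i) cannot simply be dropped.
\item[(iii)] Suppose that $S$ is deterministic. Then the identity holds on both streams $1$ and $i$ if and only if sensor 1 is Poisson.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

Table \ref{tab} collects the answers for the three service laws compared in \cite{zhang} and for Erlang service.

\begin{table}[!h]
\centering
\caption{Does the identity force the renewal sensor 1 to be Poisson when all other sensors are Poisson?}\label{tab}
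\begin{tabular}{lccc}
\toprule
Service law & On stream 1 & On one Poisson stream & On both\\
\midrule
Exponential & yes & yes & yes\\
Uniform on $(0,b)$ & if and only if $\beta>0$ & yes & yes\\
Erlang, at least two phases & no & yes & yes\\
Deterministic & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Several Renewal Sensors}\label{sec:all}
In this section no sensor is assumed to be Poisson. Sensor $j$ is \emph{new better than used in expectation} (NBUE) if $H_j\le\bar F_j$, and \emph{new worse than used in expectation} (NWUE) if $H_j\ge\bar F_j$. Periodic, uniform, gamma, Weibull and hyperexponential sampling each belong to one of these classes. In view of Remark \ref{rem:sign}, one might hope to restore the identity on all streams by mixing regular and bursty sensors. The next theorem rules this out for a class of service laws that contains the exponential law.

\begin{thm}\label{thm:all}
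Let $N\ge2$, and let $S$ have a bounded, strictly positive, nonincreasing density on $(0,\infty)$. Suppose that each sensor is NBUE or NWUE, where the class may depend on the sensor. Then the identity holds on all $N$ streams if and only if all sensors are Poisson.
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

\section{Closed-Form Examples}\label{sec:ex}
We give three non-Poisson systems or families with the identity, and then measure its failure in two others. All values are exact, and $N=1$ throughout.

\subsection{Non-Poisson Sensors with the Identity}
Let $S=1$ and $\bar F(t)=(1+t)e^{-t}$, so that the sensor keeps every second point of a unit-rate Poisson process. Then $\bar F(t+1)=e^{-1}(2+t)e^{-t}=e^{-1}\int_t^\infty\bar F$, which is (\ref{eq:E}). The LTs of the two summands in $\tau_1=R_1+C$ are
\begin{align*}
\E[e^{-zR_1}]=\frac{2+z}{2(1+z)^2},\qquad
\E[e^{-zC}]=\frac{\bar F(1)e^{-z}}{1-\E[e^{-zX};X\le1]}=\frac{2(1+z)^2e^{-1-z}}{(2+z)(z+e^{-1-z})}.
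\end{align*}
Both the AoI and the inter-departure time thus have LT $e^{-1-z}/(z+e^{-1-z})$. This is also the LT for the unit-rate Poisson sensor, which samples twice as often.

Next, let $S$ be uniform on $(0,1)$. The identity holds for every law with $X\le1$. For $X=1$, both variables are distributed as the sum of two independent uniform variables on $(0,1)$.

Finally, let $L_S(z)=(1+z)^{-2}$. The zeros of $h-h(\theta)$ are $\theta$ and $1/\theta$. By Lemma \ref{lem:structure}, the sensors with the identity are exactly those with
\begin{align*}
\bar F(t)&=pe^{-\theta t}+(1-p)e^{-t/\theta}, && 0<\theta<1,\quad 0\le p\le(1-\theta^2)^{-1},\\
\text{or}\quad\bar F(t)&=(1+\varepsilon t)e^{-t}, && 0\le\varepsilon\le1 .
\end{align*}
The parameter ranges are those in which the density is nonnegative.

\subsection{Size of the Error under Exponential Service}
If $S$ is exponential with rate $1$, then so is $C$. For a periodic sensor with period $D$, the mean of $e^{R_1}$ is $(e^D-1)/D$ under $\PP$ and $(e^D+1)/2$ under $\PP^1$. Therefore
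\begin{align}
\frac{P_1^{\mathrm Y}(w)}{P_1^{\mathrm A}(w)}=\frac D2\coth\frac D2,\qquad w\ge D .
\end{align}
For a bursty sensor with $H(t)=\frac12(e^{-t/n}+e^{-nt})$, where $n>1$, equation (\ref{eq:R1}) gives $\PP^1\{R_1>t\}=(e^{-t/n}+ne^{-nt})/(n+1)$. Therefore
\begin{align}
\lim_{w\to\infty}\frac{P_1^{\mathrm Y}(w)}{P_1^{\mathrm A}(w)}=\frac{2}{n+1}.
\end{align}
The estimate from inter-departure times can thus be too large or too small by an arbitrarily large factor.

\section{Conclusion}\label{sec:con}
We examined whether the equality in law of the AoI and the inter-departure time characterizes Poisson sampling in the bufferless preemptive queue. For one renewal sensor among Poisson sensors, Theorem \ref{thm:own} settles the question on that sensor's own stream for every service law. On a competing Poisson stream, the identity admits no exception when service times can be arbitrarily short.

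Two cases are not settled here. Theorem \ref{thm:other} does not cover non-lattice service laws that are bounded away from zero. For several renewal sensors, Theorem \ref{thm:all} uses an ageing assumption and a monotone service density, and we do not know whether the ageing assumption can be removed, even for exponential service.

\appendix
\subsection{Proof of Lemma \ref{lem:window}}
We have $\Delta_i(w)<w$ if and only if some update of sensor $i$ generated after time $0$ has been delivered by time $w$, that is, $\tau_i\le w$. The event $\Delta_i(w)=w$ requires an arrival at time $0$ and is $\PP$-null. Stationarity gives the first formula in (\ref{eq:window}). At a delivery instant the system becomes empty, so the next delivered update is generated later. Hence $Y_i=\tau_i$ under $\PP^i$, which is the second formula.

Each delivery is a successful arrival shifted by its service time. By Campbell's formula \cite{baccelli}, the measure $\nu_i\PP^i$ is obtained as follows. Place an arrival of sensor $i$ with service time $s$ at time $-s$, with weight $\lambda_iG(\dd s)$. Let the subsequent inter-arrival times of sensor $i$ be independent copies of $X_i$, and let the other sensors be stationary. Then restrict to the event that nothing arrives in $(-s,0]$.

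The intersection of this event with $\{R_j>t_j\text{ for all }j\}$ has probability $\bar F_i(t_i+s)\prod_{j\ne i}H_j(t_j+s)$, which proves (\ref{eq:palm}). The restriction involves only the first arrival of each sensor after $-s$. It therefore leaves the later inter-arrival and service times independent, with their original laws. The statements under $\PP$ are the defining properties of independent stationary renewal processes. \qed

\subsection{Proof of Lemma \ref{lem:structure}}
A meromorphic function on a half-plane is of \emph{bounded type} if it is a quotient of two bounded analytic functions there. Such functions form a field that contains the rational functions. We use four classical theorems.
\begin{itemize}
\item \emph{Landau} \cite[Ch.~II, \S5]{widder}. If $\varphi\ge0$ and $\int_0^\infty e^{zt}\varphi(t)\,\dd t$ has a finite abscissa of convergence $\theta$, then the point $\theta$ is a singularity of this transform.
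\item \emph{Krein} \cite{krein}, \cite[Ch.~6]{rosenblum}. An entire function that is of bounded type in both half-planes $\RE z>0$ and $\RE z<0$ is of exponential type.
\item \emph{Paley--Wiener} \cite[Theorem 19.3]{rudin}. If the Fourier transform of $u\in L^2(\mathbb R)$ extends to an entire function of exponential type, then $u$ vanishes almost everywhere (a.e.) outside a bounded interval.
\item \emph{Titchmarsh} \cite{titchmarsh}. If $u_1,u_2\in L^1(0,b)$ and $u_1*u_2=0$ a.e.\ on $(0,b)$, then $u_1=0$ a.e.\ on $(0,b_1)$ and $u_2=0$ a.e.\ on $(0,b_2)$ for some $b_1,b_2\ge0$ with $b_1+b_2\ge b$.
\end{itemize}
Here and below, $(u_1*u_2)(t)=\int_0^tu_1(t-x)u_2(x)\,\dd x$.

\emph{Step 1: exponential decay.} The left side of (\ref{eq:E}) is at most $\bar F(t)$. So $H'\le-cH$ a.e., and $H(t)\le e^{-ct}$. Since $\lambda_1\bar F(t+1)\le H(t)$, we get $\theta\ge c$. The function $M(z)=\int_0^\infty e^{zt}\bar F(t)\,\dd t$ is analytic for $\RE z<\theta$.

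\emph{Step 2: continuation.} Let $0<\RE z<\theta$. Then
\begin{align*}
h(z)M(z)=\int G_\beta(\dd s)\int_0^\infty ze^{z(x-s)}\bar F(x)\,\dd x ,
\end{align*}
and the double integral converges absolutely. By (\ref{eq:E}), the part with $x\ge s$ equals
\begin{align*}
c\int_0^\infty ze^{zt}\int_t^\infty\bar F(x)\,\dd x\,\dd t=cM(z)-c/\lambda_1 .
\end{align*}
In the part with $x<s$, the inner integral equals $\E[e^{-z(s-X)^+}]-e^{-zs}$. Hence
\begin{align}\label{eq:B}
(h(z)-c)M(z)=B(z):=\int\big(\E[e^{-z(s-X)^+}]-e^{-zs}\big)G_\beta(\dd s)-\frac{c}{\lambda_1}.
\end{align}
Both $B(z)$ and $(h(z)-c)/(z+1)$ are bounded and analytic in $\RE z>0$. The latter is not identically zero, because $h(0+)=0$. Thus $B/(h-c)$ continues $M$ to a meromorphic function on the plane, of bounded type in $\RE z>0$.

Every pole of $M$ is a zero of $h-c$ with $\RE z\ge\theta$, and its order is at most the multiplicity of that zero. If $\theta<\infty$, Landau's theorem shows that $\theta$ is a pole, so $h(\theta)=c$. This proves (i).

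\emph{Step 3: removing the poles.} Under the assumption of (ii), $M$ has finitely many poles. For $\RE z<\RE\zeta$,
\begin{align*}
\int_0^\infty e^{zt}\,t^ke^{-\zeta t}\,\dd t=\frac{k!}{(\zeta-z)^{k+1}} .
\end{align*}
So there is a linear combination $\Phi$ of the elementary solutions named in (ii) whose transform is the sum of the principal parts of $M$. Put $u=\bar F-\Phi$. This function is bounded, integrable and right-continuous, and it satisfies (\ref{eq:E}).

The transform of $u$ extends to an entire function $M_0$. On $\RE z<0$ we have $|M_0|\le\|u\|_{L^1}$. On $\RE z>0$, $M_0$ differs from $M$ by a rational function and so is of bounded type. By Krein's theorem, $M_0$ is of exponential type. Its restriction to the imaginary axis is the Fourier transform of $u$, extended by zero to $t<0$. By the Paley--Wiener theorem, $u$ has bounded support.

\emph{Step 4: the remainder.} If $u\equiv0$, the first alternative of (ii) holds. Otherwise let $b>0$ be the smallest number such that $u=0$ a.e.\ on $(b,\infty)$. By right-continuity, $u=0$ on all of $[b,\infty)$. Put $u_1(x)=u(b-x)$. Equation (\ref{eq:E}) for $u$ at $t=b-x$ reads
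\begin{align*}
\int_{(0,x)}u_1(x-s)\,\big(G_\beta(\dd s)-c\,\dd s\big)=0,\qquad 0<x<b .
\end{align*}
Integrating in $x$ gives $u_1*u_2=0$ on $(0,b)$, where $u_2(x)=G_\beta((0,x])-cx$. By the choice of $b$, $u_1$ does not vanish a.e.\ on any interval $(0,b_1)$ with $b_1>0$. Titchmarsh's theorem gives $u_2=0$ a.e.\ on $(0,b)$, which is the second alternative. \qed

\subsection{Proof of Corollary \ref{cor:mode}}
Suppose that $0$ is the only mode. Then $g$ is nonincreasing and is not constant on any interval $(0,b)$, so condition (b) of Theorem \ref{thm:own} holds. Write $g(s)=\eta((s,\infty))$. The measure $\eta$ charges every interval $(0,b)$, and $\int u\,\eta(\dd u)=\int g<\infty$. By Fubini's theorem,
\begin{align*}
h(z)=\int(1-e^{-zu})\,\eta(\dd u).
\end{align*}
In particular, $h'(\theta)>0$ for $\theta>0$. If $z$ has real part $x\ge\theta$ and imaginary part $y$, then
\begin{align*}
\RE\big(h(z)-h(\theta)\big)=\int\big(e^{-\theta u}-e^{-xu}\cos yu\big)\,\eta(\dd u).
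\end{align*}
The integrand is nonnegative. Unless $z=\theta$, it is positive for all sufficiently small $u>0$, and so the integral is positive. Hence (a) holds, and the pair is rigid.

Suppose instead that $s_0>0$ is a mode. Then $g_0=g(0+)$ is finite, and $h(x)\to g_0$ as $x\to\infty$. If $g$ is a positive constant on $(0,s_0)$, condition (b) fails. In the remaining cases, we claim that $h(x)>g_0$ for some $x>0$. This is clear if $g_0=0$. Otherwise $g(s_1)>g_0$ for some $s_1<s_0$, and
\begin{align*}
h(x)-g_0=x\int_0^\infty e^{-xs}(g(s)-g_0)\,\dd s\ge(g(s_1)-g_0)(e^{-xs_1}-e^{-xs_0})-g_0e^{-xs_0},
\end{align*}
which is positive for large $x$. Since $h(0)=0$, the function $h$ attains its maximum over $[0,\infty)$ at some $\theta>0$. There $h'(\theta)=0$, so (a) fails. \qed

\subsection{Proof of Lemma \ref{lem:ifr}}
Set $r_0=0$ and
\begin{align}\label{eq:iter}
r_{n+1}(t)=\lambda_i\int_{(0,t]}\exp\Big(\int_{t-s}^tr_n(x)\,\dd x\Big)G_\beta(\dd s).
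\end{align}
If $r_n$ is nondecreasing, so is $t\mapsto\int_{t-s}^tr_n$, and hence so is $r_{n+1}$. If $r_n\le\lambda_i$, then $r_{n+1}\le\lambda_i\int e^{(\lambda_i-\beta)s}G(\dd s)\le\lambda_i$, because $\lambda_i\le\beta$. The map $r_n\mapsto r_{n+1}$ preserves order, so $r_n$ increases with $n$. The limit $r$ is nondecreasing, takes values in $[0,\lambda_i]$, and is a fixed point of (\ref{eq:iter}) by monotone convergence.

Put $v_*(t)=\exp(-\int_0^tr)$. The fixed-point equation is (\ref{eq:r}) with $v_*$ in place of $v$. Its right side is right-continuous in $t$, so $r$ is right-continuous. Since $rv_*=-v_*'$ a.e.\ and $v_*(0)=1$, taking LTs shows that $v_*$ has the transform (\ref{eq:vhat}). Hence $v_*=v$. \qed

\subsection{Proof of Theorem \ref{thm:other}}
By Lemma \ref{lem:window}, under both $\PP$ and $\PP^i$ the arrivals of sensors $2,\dots,N$ after time $0$ are Poisson and independent of those of sensor 1. The two laws of the input after time $0$ differ only in the law of $R_1$. The difference between its two survival functions is
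\begin{align}\label{eq:m}
m(t)=H(t)-\frac1\kappa\int H(t+s)\,G_\beta(\dd s),\qquad \kappa=\int H(s)\,G_\beta(\dd s)=\frac{\nu_i}{\lambda_i}>0 .
\end{align}
Both laws of $R_1$ have bounded densities, so $m$ is continuous. Also $m(0)=0$.

If $m\equiv0$, the identity holds on stream $i$. This is the case for a Poisson sensor 1. It is also the case in (ii), where $H(t+kd)=p^kH(t)$ for all integers $k\ge0$. This proves (ii). Since a Poisson sensor 1 also has the identity on its own stream, only the ``only if'' statements of (i) and (iii) remain. Assume that the identity holds on stream $i$.

\emph{Step 1: two convolution equations.} Let $t_1<t_2<\cdots$ be the positive arrival times of sensor 1, and let $t_0=0$. Each such arrival discards the update in service and has no other effect on stream $i$. By Lemma \ref{lem:window}, applied without sensor 1, $v(t)$ is the probability that no update of sensor $i$ is both generated and delivered in an uninterrupted interval of length $t$. Given the times $t_k$, the probability of $\{\tau_i>w\}$ is therefore
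\begin{align}\label{eq:cond}
v(w-t_k)\prod_{l=1}^kv(t_l-t_{l-1}),\qquad t_k\le w<t_{k+1}.
\end{align}
This function of $w$ is absolutely continuous. The conditional density of $\tau_i$ is (\ref{eq:cond}) multiplied by $r(w-t_k)$.

Put $a=v\bar F$. For either law $\sigma$ of $R_1$, let $\bar\sigma$ be its survival function, and let $q_\sigma$ be the density of the measure
\begin{align*}
\sum_{k\ge1}\E\Big[\prod_{l=1}^kv(t_l-t_{l-1});\ t_k\in\dd t\Big].
\end{align*}
This measure is dominated by the convolution of $\sigma$ with the renewal measure of $X$, so $q_\sigma$ exists and is locally bounded. Averaging over the times $t_k$ shows that $\tau_i$ has survival function $\bar\sigma v+q_\sigma*a$ and density $\bar\sigma vr+q_\sigma*(ar)$.

Let $q$ be the function $q_\sigma$ for $\PP^i$ minus the one for $\PP$. Equating the survival functions, and then the densities, gives
\begin{align}\label{eq:two}
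q*a=mv,\qquad q*(ar)=mvr .
\end{align}
The left sides are continuous and the right sides are right-continuous. Hence both equations hold at every $w\ge0$.

\emph{Step 2: proof of (i).} Eliminating $m$ from (\ref{eq:two}), we obtain
\begin{align}\label{eq:kernel}
\int_0^wq(w-x)\,k_w(x)\,\dd x=0,\qquad k_w(x)=a(x)\big(r(w)-r(x)\big).
\end{align}
Fix $w>0$. By Lemma \ref{lem:ifr}, $k_w$ is a product of two nonnegative, nonincreasing, right-continuous functions on $[0,w]$. Moreover $k_w(w)=0$, and $k_w(0)=r(w)$ because $r(0)=0$. Equation (\ref{eq:r}) and the assumption on $S$ give $r(w)>0$. Thus $k_w(x)=\eta_w((x,w])$ for a nonzero positive measure $\eta_w$ on $(0,w]$. With $Q(t)=\int_0^tq$, Fubini's theorem turns (\ref{eq:kernel}) into
\begin{align}\label{eq:max}
\int_{(0,w]}\big(Q(w)-Q(w-u)\big)\,\eta_w(\dd u)=0,\qquad w>0 .
\end{align}
In words, each value of $Q$ is an average of strictly earlier values.

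The function $Q$ is continuous, and $Q(0)=0$. Suppose that it has a positive maximum on some interval $[0,W]$, and let $w>0$ be the first point at which the maximum is attained. The integrand in (\ref{eq:max}) is then strictly positive, a contradiction. The same argument applies to $-Q$. So $Q\equiv0$, and (\ref{eq:two}) gives $m\equiv0$. By (\ref{eq:m}),
\begin{align}\label{eq:icfe}
H(t)=\frac1\kappa\int H(t+s)\,G_\beta(\dd s),\qquad t\ge0 .
\end{align}

The Lau--Rao theorem \cite{laurao} states the following. Let $\xi$ be a nonzero $\sigma$-finite positive measure on $(0,\infty)$, and let $\varphi\ge0$ be locally integrable with $\varphi(t)=\int\varphi(t+s)\,\xi(\dd s)$ for $t\ge0$. Then $\varphi(t)=p(t)e^{\gamma t}$ a.e., where $\gamma$ is real and every point of the support of $\xi$ is a period of $p$.

Apply this to (\ref{eq:icfe}). The continuous function $e^{-\gamma t}H(t)$ has arbitrarily small positive periods, so it is constant. Thus $H$ is exponential, and so is $\bar F=-H'/\lambda_1$.

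\emph{Step 3: proof of (iii).} Let $S=d$, and assume that the identity also holds on stream 1. By Lemma \ref{lem:eq}, $\varphi=\bar F$ satisfies
\begin{align}\label{eq:delay}
\varphi(t+d)=c'\Big(I_\varphi-\int_0^t\varphi(x)\,\dd x\Big),\qquad t\ge0,
\end{align}
where $c'=ce^{\beta d}$ and $I_\varphi=\int_0^\infty\varphi$. By Lemma \ref{lem:structure}, $\bar F$ decays exponentially. Integrating (\ref{eq:delay}) over $(t,\infty)$ shows that $H$ satisfies it too, and hence so does $H(\cdot+d)$. Therefore $m=H-H(\cdot+d)/H(d)$ satisfies (\ref{eq:delay}).

From (\ref{eq:two}) we get $(mvr)*a=q*(ar)*a=(mv)*(ar)$. By (\ref{eq:r}), $v=1$ on $[0,d]$, while $vr$ vanishes on $[0,d)$ and equals $\lambda_ie^{-\beta d}$ on $[d,2d]$. Evaluating the convolutions at $d+x$, where $0\le x\le d$, gives
\begin{align*}
\int_0^xm(d+t)\bar F(x-t)\,\dd t=\int_0^x\bar F(d+t)\,m(x-t)\,\dd t .
\end{align*}
Substitute (\ref{eq:delay}) on both sides. The triple convolution $1*m*\bar F$ cancels, leaving $I_m\int_0^x\bar F=I_{\bar F}\int_0^xm$. Taking right derivatives gives $I_m\bar F=I_{\bar F}\,m$ on $[0,d)$.

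At $0$ this says $I_m=0$, because $m(0)=0$ and $\bar F(0)=1$. Hence $m=0$ on $[0,d)$. Now (\ref{eq:delay}) reads $m(t+d)=-c'\int_0^tm$, and induction over intervals of length $d$ gives $m\equiv0$. Consequently $H(d)H(t)=H(t+d)=c'\int_t^\infty H$ for all $t\ge0$. So $H$ is exponential, and sensor 1 is Poisson. \qed

\subsection{Proof of Theorem \ref{thm:all}}
Only necessity needs proof. Fix $i$ and take $f_S$ left-continuous. Put $\Pi=\prod_{j\ne i}H_j$ and $g=f_S\Pi$.

\emph{Step 1: small thresholds.} By (\ref{eq:palm}), for $t>0$ and $y\ge0$,
\begin{align*}
\PP^i\{R_i\le t,\ R_j>y\text{ for all }j\ne i\}=\frac{\lambda_i}{\nu_i}\,\E\int_{(X_i-t)^+}^{X_i}f_S(s)\,\Pi(s+y)\,\dd s .
\end{align*}
The function $\Pi$ is Lipschitz and $f_S$ is bounded. By dominated convergence, the right side is $(\gamma+o(1))t$ as $w\downarrow0$, uniformly over $0<t\le w$ and $0\le y\le w$, where $\gamma=\lambda_i\E[g(X_i)]/\nu_i$. Under $\PP$, the same event has probability $(1-H_i(t))\Pi(y)=(\lambda_i+o(1))t$.

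Let $S_0,S_1,\dots$ be the service times of the successive updates of sensor $i$ after time $0$. The event $\{\tau_i\le w\}$ occurs if $R_i+S_0\le w$, all other $R_j$ exceed $w$, and the inter-arrival time of sensor $i$ following $R_i$ exceeds $w$. Conversely, if $\tau_i\le w$, then for some $k\ge0$ we have $R_i+S_k\le w$, and the first $k$ inter-arrival times following $R_i$ are all at most $w$. Under either probability $\PP'\in\{\PP,\PP^i\}$, Lemma \ref{lem:window} therefore gives
\begin{align*}
\bar F_i(w)\,\PP'\{R_i+S_0\le w,\ R_j>w\text{ for all }j\ne i\}\le\PP'\{\tau_i\le w\}\le\frac{\PP'\{R_i+S_0\le w\}}{\bar F_i(w)}
\end{align*}
for small $w$. Condition on $S_0$ and use $\bar F_i(w)\to1$. As $w\downarrow0$,
\begin{align*}
\frac{\PP^i\{\tau_i\le w\}}{\E[(w-S)^+]}\to\gamma,\qquad\frac{\PP\{\tau_i\le w\}}{\E[(w-S)^+]}\to\lambda_i .
\end{align*}
The identity on stream $i$ forces $\gamma=\lambda_i$. By (\ref{eq:nu}), this means
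\begin{align}\label{eq:moment}
\E[g(X_i)]=\nu_i=\int_0^\infty g(s)\,\lambda_i\bar F_i(s)\,\dd s .
\end{align}

\emph{Step 2: using the ageing assumption.} The function $g$ is bounded, left-continuous and nonincreasing, with limit $0$. So $g(s)=\eta([s,\infty))$ for a finite measure $\eta$ on $(0,\infty)$. The two ends of (\ref{eq:moment}) are $\int(1-\bar F_i)\,\dd\eta$ and $\int(1-H_i)\,\dd\eta$. Hence $\int(\bar F_i-H_i)\,\dd\eta=0$. The integrand has constant sign by assumption, so $\bar F_i=H_i$ holds $\eta$-a.e.

Let $b_j\in(0,\infty]$ be the upper endpoint of the support of $X_j$, and let $b=\min_jb_j$. On $(0,b)$, every $H_j$ is positive and strictly decreasing. Since $N\ge2$ and $f_S>0$, the function $g$ is strictly decreasing there, and $\eta$ charges every open subinterval of $(0,b)$. By right-continuity, $\bar F_i=H_i$ on $[0,b)$. As $H_i'=-\lambda_i\bar F_i$ a.e., it follows that $H_i(t)=e^{-\lambda_it}$ on $[0,b)$.

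This holds for every $i$. If $b$ were finite, a sensor $j$ with $b_j=b$ would have $H_j(b)=0$, whereas continuity gives $H_j(b)=e^{-\lambda_jb}>0$. Hence $b=\infty$, and every sensor is Poisson. \qed

\end{document}
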